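\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\phil}{\phi^{\mathtt L}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}

\title{On the Convex Solvability of Parameter Estimation-Based Observers for Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A parameter estimation-based observer (PEBO) reduces state estimation to the identification of a constant vector. Yi, Fang and Ortega treated backward distinguishable systems with $n$ states and $p$ outputs that are differentially observable at one instant. They characterized this vector as the unique solution of a constrained, generally nonconvex least-squares problem in $p(n+1)$ complex unknowns. We show that the nonconvexity can be removed by design, for smooth systems with a compact set of initial states and uniformly bounded trajectories. Given a time window starting at an instant of differential observability, there is a PEBO with $n+1$ real unknowns whose cost, suitably extended beyond the constraint set, is strongly convex on the whole space for every trajectory. For each $n$, an example shows that $n$ unknowns do not suffice. We also dispense with differential observability. If the initial set is the closure of its interior, a PEBO with a strongly convex cost on a given window exists if and only if the system is distinguishable and infinitesimally distinguishable there, and then $3n+2$ unknowns suffice. These are existence results, with no bound on the conditioning of the cost.
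\end{abstract}

\noindent\textbf{Keywords:} nonlinear system, observer design, parameter estimation-based observer, identifiability, strong convexity

\section{Introduction}

The state of a nonlinear system is usually estimated either by running a filter or by fitting the model to recorded data \citep{BAA}. A fit is easy to formulate, but the resulting least-squares problem is typically nonconvex. Guarantees for its global minimizer then say little about what a local solver returns.

The parameter estimation-based observer (PEBO) of \citet{O15} combines the two approaches. An integrator driven by the output reproduces a transformed state up to a constant vector $\theta$, which is then fitted to the data. For state-affine systems with linear output, a generalized version gives a linear regression \citep{O21}. Polynomial outputs of degree $d$ can be handled by a linear regression with $\binom{n+d}{d}-1$ unknowns, where $n$ is the dimension of the state \citep{YOZ}.

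For general nonlinear systems, the closest work is that of \citet{YFO}. They adapt the Kazantzis--Kravaris--Luenberger (KKL) transformation \citep{AP,BA} to obtain a PEBO with $p(n+1)$ complex coordinates, where $p$ is the number of outputs. (For KKL observers of autonomous systems, $2n+1$ real coordinates per output are known to suffice \citep{BABS}.) Their main result, Proposition~3, assumes backward distinguishability together with differential observability at one instant. It states that $\theta$ is the unique minimizer of the output error over a data-dependent constraint set. Their items R4, R5 and P2 raise three further issues: weakening the observability hypothesis, removing the constraint, and coping with nonconvexity.

Nonconvexity has also been studied outside the PEBO literature. A positive definite observability Gramian makes the output error convex near the true state; see, e.g., \citet{FS}. Multiple shooting \citep{RTU} and feeding the measured output into the model \citep{QBC,ABH} are used to smooth the cost. Our aim is convexity on the whole parameter space, in a dimension that depends only on $n$. For smooth systems with a compact initial set and uniformly bounded trajectories, we prove the following.
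\begin{itemize}
\item Differential observability at one instant yields a PEBO of real dimension $n+1$ whose unconstrained cost is strongly convex on a prescribed window starting at that instant. If the property holds at all instants, one PEBO serves all windows longer than a prescribed length (Proposition~\ref{prop:main}).
\item The dimension $n+1$ is optimal for this class of systems, for every $n$ (Proposition~\ref{prop:lower}).
\item On a given window, unconstrained global identifiability is achievable exactly when the system is distinguishable. Strong convexity is achievable if it is also infinitesimally distinguishable, a condition that is necessary when the initial set is the closure of its interior. Dimension $3n+2$ suffices, and so does $n+2$ if the system is distinguishable on each of $n+1$ nonoverlapping subwindows (Proposition~\ref{prop:window}).
\end{itemize}
Our transformation differs from that of \citet{YFO}. Our cost equals the output error on the constraint set, and its extension beyond that set is part of the design.

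\emph{Organization.} Section~\ref{sec:2} states the problem. Section~\ref{sec:3} constructs the transformations, and Section~\ref{sec:4} gives the main results. Section~\ref{sec:5} discusses gradient methods, noise and the form of the regressor. The example in Section~\ref{sec:6} proves the lower bound. Section~\ref{sec:7} lists open questions.

\emph{Notation.} Smooth means $C^\infty$. The Euclidean norm is $|\cdot|$, the identity matrix is $I$, and $\conv$ denotes the convex hull. A \emph{window} is a compact interval $\I\subset[0,\infty)$ of length $|\I|>0$. A \emph{bump} in an open set is a smooth, nonnegative, nonzero function with compact support in that set. The solution passing through $x$ at time $t$ has the value $X(x,t;s)$ at time $s$.

\section{Problem Formulation}\label{sec:2}

We study the system
\begin{equation}\label{eq:sys}
\dot x=f(x,t),\qquad y=h(x),\qquad x\in\R^n,\quad y\in\R^p,\quad t\ge0,
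\end{equation}
where $f$ and $h$ are smooth and known.

\begin{assumption}[Boundedness]\label{ass}
The initial state $a=x(0)$ lies in a known nonempty compact set $K$. The solutions starting in $K$ remain in a common bounded set for all $t\ge0$.
\end{assumption}

We multiply $f$ by a cutoff equal to one on a large ball containing that set. This changes nothing near the trajectories of interest, and makes each $X(\cdot,t;s)$ a diffeomorphism of $\R^n$. Put
\[
\mathcal X_t:=X(K,0;t),\qquad Y(a,t):=h(X(a,0;t)).
\]
We use three standard notions; see \citet{And} for the second.

\begin{definition}
The system is
\begin{itemize}
\item \emph{distinguishable on $\I$} if $a,a'\in K$ and $Y(a,\cdot)=Y(a',\cdot)$ on $\I$ imply $a=a'$;
\item \emph{infinitesimally distinguishable on $\I$} if $a\in K$ and $\partial_aY(a,\cdot)v=0$ on $\I$ imply $v=0$;
\item \emph{differentially observable at $t_c$} if, for some $k$, the map $\mathcal O(a):=(\partial_t^iY(a,t_c))_{i=0}^k$ is injective on $K$ and has rank $n$ at every point of $K$.
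\end{itemize}
\end{definition}

\subsection{Background on PEBO}

\begin{definition}\label{def:pebo}
A \emph{PEBO of dimension $n_z$} consists of globally defined smooth maps $\phi(x,t)\in\R^{n_z}$, $\beta(y,t)\in\R^{n_z}$, $\phil(z,t)\in\R^n$ and $q(z,t)\in\R^{n_q}$ such that, for $t\ge0$ and $x\in\mathcal X_t$,
\begin{gather}
\partial_t\phi(x,t)+\partial_x\phi(x,t)f(x,t)=\beta(h(x),t),\label{eq:pde}\\
\phil(\phi(x,t),t)=x,\qquad q(\phi(x,t),t)=0.\label{eq:inv}
\end{gather}
\end{definition}

The observer integrates $\dot\zeta=\beta(y,t)$ from any value at any time $t_0$. By \eqref{eq:pde}, the vector $\theta:=\phi(x(t),t)-\zeta(t)$ is constant. By \eqref{eq:inv}, it satisfies the regression equation
\begin{equation}\label{eq:reg}
\begin{bmatrix}y\\0\end{bmatrix}
=\begin{bmatrix}h\circ\phil(\zeta+\theta,t)\\ q(\zeta+\theta,t)\end{bmatrix}.
\end{equation}
Given a window $\I\subset[t_0,\infty)$, the estimate is $\hat x=\phil(\zeta+\hat\theta,t)$, where $\hat\theta$ minimizes
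\begin{equation}\label{eq:J}
J_\I=\int_\I\Big(|y-h\circ\phil(\zeta+\vartheta,t)|^2+|q(\zeta+\vartheta,t)|^2\Big)\,dt
\end{equation}
over all $\vartheta\in\R^{n_z}$. The constraint set is the intersection, over $t\in\I$, of the sets
\[
\Omega_t:=\{\vartheta:\ \zeta(t)+\vartheta\in\phi(\mathcal X_t,t)\}.
\]
There the second term in \eqref{eq:J} vanishes, and $J_\I$ is the output error used by \citet{YFO}. Item \textbf{D3} below shows that $q$ can also be absorbed into the first $p$ equations.

Write $Z(a,t):=\phi(X(a,0;t),t)$ and $e:=\vartheta-\theta$. Then $\zeta+\vartheta=Z(a,t)+e$, so the cost is a function $J_\I(a,e)$ that does not depend on $t_0$ or $\zeta(t_0)$. Its derivatives are always taken with respect to $e$.

A \emph{row} is a smooth scalar function of $(z,t)$ that vanishes for $z\in Z(K,t)$. Any finite list of rows may serve as $q$. The \emph{contribution} of a row $q_i$ over $\I$ is $\int_\I q_i(Z(a,t)+e,t)^2dt$.

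\subsection{Summary of the problem setting}

We consider three properties. The first two are those of \citet{YFO}, except that identifiability is required on the whole space.
\begin{itemize}
\item[\bf C1] \emph{Transformability}: \eqref{eq:pde} and \eqref{eq:inv} hold.
\item[\bf C2] \emph{Global identifiability over $\I$}: $J_\I(a,e)>0$ for all $a\in K$ and $e\ne0$.
\item[\bf C3] \emph{Strong convexity over $\I$, with modulus $\mu>0$}: $\nabla^2J_\I(a,e)\succeq\mu I$ for all $a\in K$ and $e\in\R^{n_z}$.
\end{itemize}
Since $J_\I\ge0$ and $J_\I(a,0)=0$, \textbf{C3} implies \textbf{C2}. Under distinguishability, \textbf{C1} and \textbf{C2} alone can be met by taking the initial state as the parameter. The difficulty lies in \textbf{C3}.

\begin{problem}
Determine when a PEBO satisfying \textbf{C3} exists, and how small its dimension can be.
\end{problem}

\section{Transformability to Canonical Form}\label{sec:3}

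\subsection{PDE Solvability and Left Invertibility}

Let $b(y,t)\in\R^m$ be smooth, and let $n_z=n+m$. We split $z=(z_1,z_2)$ and $e=(e_1,e_2)$ accordingly. Define
\begin{equation}\label{eq:graph}
\begin{gathered}
W(a,t):=\int_0^t b(Y(a,s),s)\,ds,\qquad Z(a,t):=(a,W(a,t)),\\
\phi(x,t):=Z(X(x,t;0),t),\qquad \beta:=(0,b),\qquad \phil(z,t):=\chi(z,t)X(z_1,0;t).
\end{gathered}
\end{equation}
Here $\chi$ is a smooth cutoff with values in $[0,1]$. It vanishes for large $|z|$, uniformly on bounded time intervals, and
\begin{equation}\label{eq:chi}
\chi(Z(a,t)+e,t)=1\quad\text{for }a\in K,\ |e|\le R+1,\qquad R:=1+\diam K.
\end{equation}
Since $X(x(t),t;0)$ is constant along solutions, \eqref{eq:pde} and the first identity in \eqref{eq:inv} hold for every $b$. In these coordinates $e_1$ is the error in the initial state.

A \emph{rest interval} is a nonempty bounded open interval $S_j$ on which $b=0$. On it, $W(\cdot,t)$ and $Z(\cdot,t)$ do not depend on $t$, and we denote them by $W_j$ and $Z_j$. We now use the freedom in $b$ to shape the graphs $Z_j(K)$.

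\subsection{Separation by Convex Hulls}

With $m=1$, we can arrange that even the convex hulls of the sets $\Omega_t$ have only $\theta$ in common.

\begin{proposition}\label{prop:sep}
Let Assumption~\ref{ass} hold, let the system be differentially observable at $t_c$, and let $m=1$ and $\varepsilon>0$. Whatever the smooth function $W(\cdot,t_c)$, one can define $b$ on $[t_c,t_c+\varepsilon]$, vanishing near the endpoints and polynomial of degree at most two in $y$, with the following property. There are rest intervals $S_1,\dots,S_N$, with closures in $(t_c,t_c+\varepsilon)$, such that for each $a\in K$ and $e\ne0$ some $j$ satisfies
\begin{equation}\label{eq:sep}
Z_j(a)+e\notin\conv Z_j(K)\qquad\text{and}\qquad e_2\ne\nabla W_j(a)^\top e_1.
\end{equation}
\end{proposition}

\begin{proof}
Since $\mathcal O$ is an injective immersion on the compact set $K$, we have $|\mathcal O(a)-\mathcal O(a')|\ge c|a-a'|$ on a compact neighborhood $K'$ of $K$, with $c>0$. Let $\|\cdot\|$ be the $C^2$ norm on $K'$. Let $V$ be the linear space of functions
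\begin{equation}\label{eq:V}
F(a)=\sum_{i=0}^{2k}\partial_t^i\big[\gamma_i(Y(a,t))\big]\Big|_{t=t_c},
\end{equation}
where the $\gamma_i$ are polynomials of degree at most two.

1) \emph{For each $a_0\in K$, some $P\in V$ has a nondegenerate global minimum at $a_0$.}
For $a\in K'$, put $d=|a-a_0|$ and $\Delta(s)=Y(a,t_c+s)-Y(a_0,t_c+s)$. Every derivative of $\Delta$ is $O(d)$ on $[0,1]$. Let $0<\tau\le1$. By rescaling and equivalence of norms, the Taylor polynomial of $\Delta$ of degree $k$ at $0$ has $L^2(0,\tau)$ norm at least $c_1\tau^{k+1/2}d$, with $c_1>0$. The remainder has norm $O(\tau^{k+3/2}d)$.

Let $P(a)$ be the integral over $[0,\tau]$ of the Taylor polynomial of $|\Delta|^2$ of degree $2k$. Expanding the square and applying Leibniz's rule shows that $P\in V$. Moreover, $P(a_0)=0$ and
\[
P(a)=\int_0^\tau|\Delta|^2ds+O(\tau^{2k+2}d^2)\ge\big(c_1^2-O(\tau)\big)\tau^{2k+1}d^2 .
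\]
Fixing a small $\tau$ gives $P(a)\ge c_2|a-a_0|^2$ on $K'$, with $c_2>0$.

2) \emph{A finite family with supporting tangent planes.}
Let $u$ be one of the $2n$ signed coordinate vectors. Some linear combination of the components of $\mathcal O$ has gradient $u$ at $a_0$. Adding a large multiple of $P$ to it gives $F\in V$ with
\begin{equation}\label{eq:well}
F(a')\ge F(a_0)+u^\top(a'-a_0)+|a'-a_0|^2,\qquad a'\in K'.
\end{equation}
In particular, $\nabla F(a_0)=u$ and $\nabla^2F(a_0)\succeq2I$. There are $\eta>0$ and a neighborhood of $a_0$ such that, for $a$ in this neighborhood and $\|\tilde F-F\|\le\eta$,
\begin{equation}\label{eq:support}
|\nabla\tilde F(a)-u|<n^{-1/2},\qquad
\tilde F(a')\ge\tilde F(a)+\nabla\tilde F(a)^\top(a'-a)\quad\forall a'\in K.
\end{equation}
Indeed, $\tilde F$ is convex on a fixed ball around $a_0$, and outside this ball \eqref{eq:well} provides a positive margin. Take a neighborhood that works for all $u$, and cover $K$ by finitely many such neighborhoods. List the corresponding functions $F$ and their negatives as $F_1,\dots,F_N$, and keep the smallest $\eta$.

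3) \emph{Realization by one integrator.}
Let $\gamma_{j,i}$ be the polynomials defining $F_j$. Choose $\varepsilon'\in(0,\varepsilon]$ so that replacing $t_c$ in \eqref{eq:V} by any $t\in[t_c,t_c+\varepsilon']$ changes each $F_j$ by at most $\eta/2$ in norm. Take open intervals $B_1,S_1,\dots,B_N,S_N$, in this order, with disjoint closures in $(t_c,t_c+\varepsilon')$. Let $\varrho_j$ be a bump in $B_j$ of integral one, and set
\[
b(y,t)=\sum_{j=1}^N\Lambda_j\sum_{i=0}^{2k}(-1)^i\varrho_j^{(i)}(t)\,\gamma_{j,i}(y).
\]
With $W_0=W(\cdot,t_c)$, integration by parts gives $W_j=W_{j-1}+\Lambda_j\tilde F_j$, where $\|\tilde F_j-F_j\|\le\eta/2$. Choosing successively $\Lambda_j>2\|W_{j-1}\|/\eta$, we obtain $\|W_j/\Lambda_j-F_j\|\le\eta$.

4) \emph{Separation.}
Given $a\in K$ and $e\neq0$, pick $u$ with $u^\top e_1\ge n^{-1/2}|e_1|$. Let $F$ correspond to $u$ and to a neighborhood containing $a$. If $e_2\le0$, take $s=1$; otherwise take $s=-1$. Choose $j$ with $F_j=sF$, and consider the linear form
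\[
\mathcal L(z)=s\big(\nabla W_j(a)^\top z_1-z_2\big).
\]
Apply \eqref{eq:support} to $\tilde F=sW_j/\Lambda_j$. The first inequality gives $s\nabla W_j(a)^\top e_1>0$ unless $e_1=0$. Since $-se_2=|e_2|$, we get $\mathcal L(e)>0$. The second inequality gives $\mathcal L(Z_j(a')-Z_j(a))\le0$ for all $a'\in K$. Both claims in \eqref{eq:sep} follow.
\end{proof}

\subsection{Separation by Level Sets}

Under distinguishability alone, we make the level sets of the $W_j$ small instead. The shifted grids in the next proof are adapted from the superposition theorems of \citet{Kol} and \citet{Ost}.

\begin{proposition}\label{prop:code}
Let Assumption~\ref{ass} hold. Suppose that $\I$ contains $\ell\ge1$ windows with disjoint interiors, on each of which the system is distinguishable. Let $m=2\lceil(n+1)/\ell\rceil$ and $r>0$. There are $b$, vanishing for $t\notin\I$, and rest intervals $S_0,\dots,S_\ell\subset\I$ such that $W_0=0$ and, for each $a\in K$, some $j$ satisfies
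\begin{equation}\label{eq:fibre}
a'\in K,\quad W_j(a')=W_j(a)\quad\Longrightarrow\quad|a'-a|<r.
\end{equation}
\end{proposition}

\begin{proof}
Call \emph{sample} a constant multiple of a component of $Y(\cdot,\tau)$. The set of pairs in $K^2$ with $|a-a'|\ge r$ is compact. Hence each of the $\ell$ windows has a finite nonempty family of samples, taken at interior instants, such that every such pair differs by at least one in some sample.

Distribute the indices $\nu=1,\dots,n+1$ among the windows, at most $m/2$ to each. Assign to each $\nu$ a pair of coordinates of $\R^m$, using disjoint pairs within a window. Denote the samples of the window of $\nu$ by $y_{\nu,1},y_{\nu,2},\dots$

For each choice of $i_1,\dots,i_{n+1}$, the image of $K$ under the smooth map $(y_{\nu,i_\nu})_\nu$ is a compact null set in $\R^{n+1}$. Some translate $s+\mathbb Z^{n+1}$ therefore misses all these finitely many images. Its distance from them in the maximum norm is at least $2\kappa$, for some $\kappa\in(0,1/4)$. Replace $y_{\nu,i}$ by $y_{\nu,i}-s_\nu$. Then each $a\in K$ has a \emph{good} index $\nu$, for which all the $y_{\nu,i}(a)$ are at distance at least $2\kappa$ from $\mathbb Z$.

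Let $\gamma$ be smooth and equal to the integer part at distance at least $\kappa$ from $\mathbb Z$. Let $\bar\gamma\ge0$ be smooth, equal to one within distance $\kappa$ of $\mathbb Z$, and zero at distance at least $2\kappa$. Let $D$ be an integer larger than all differences between integer parts of samples on $K$, and set
\[
F_\nu=\Big(\sum_iD^i\gamma(y_{\nu,i}),\ \sum_i\bar\gamma(y_{\nu,i})\Big).
\]
Suppose that $\nu$ is good for $a$, that $a'\in K$, and that $|F_\nu(a')-F_\nu(a)|<1$. By the second component, no $y_{\nu,i}(a')$ is within $\kappa$ of $\mathbb Z$. The first components are thus integers, and hence equal. By the choice of $D$, each $y_{\nu,i}$ has the same integer part at $a$ and $a'$. Therefore $|a-a'|<r$.

Each $F_\nu$ is a finite sum of terms $\Gamma(Y(a,\tau))$ with $\Gamma$ smooth. Such a term is approximated uniformly on $K$ by $\int\varrho(t)\Gamma(Y(a,t))dt$, with $\varrho$ a narrow bump of integral one. Treat the windows in chronological order, starting from $W_0=0$. In the interior of the $j$th window, choose $b$ so that the pair of coordinates of each of its indices $\nu$ increases by $\Lambda_j\tilde F_\nu$, where
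\[
\max_K|\tilde F_\nu-F_\nu|<1/4,\qquad \Lambda_j>4\max_K|W_{j-1}|.
\]
Place $S_0$ at the start of the first window and $S_j$ at the end of the $j$th. That pair of coordinates of $W_j/\Lambda_j$ differs from $F_\nu$ by less than $1/2$ on $K$. Thus \eqref{eq:fibre} holds for the window of any index that is good for $a$.
\end{proof}

\section{Parameter Identifiability and Convexity}\label{sec:4}

All the observers built below satisfy the following growth condition, which is used in Section~\ref{sec:5}.

\begin{condition}\label{cond}
Uniformly on bounded time intervals, $\phil$ vanishes for large $|z|$, and $\partial_z^\alpha\partial_t^iq=O((1+|z|)^{1-|\alpha|})$ for every multi-index $\alpha$ and every $i\ge0$.
\end{condition}

\subsection{Global Convexity Under Differential Observability}

The following is our main result.

\begin{proposition}\label{prop:main}
Let Assumption~\ref{ass} hold, and fix $\varepsilon,\mu>0$.
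\begin{itemize}
\item[(a)] Suppose that the system is differentially observable at $t_c$, and fix $T\in[t_c+\varepsilon,\infty)$. There is a PEBO of dimension $n+1$ that satisfies \textbf{C3} with modulus $\mu$ over every window $\I$ with $[t_c,t_c+\varepsilon]\subset\I\subset[0,T]$.
\item[(b)] Suppose that the system is differentially observable at every term of an infinite sequence $t_1,t_2,\dots$ with $t_{i+1}\ge t_i+\varepsilon$. There is a PEBO of dimension $n+1$ that satisfies \textbf{C3} with modulus $\mu$ over every window containing some $[t_i,t_i+\varepsilon]$.
\end{itemize}
In both cases, $\beta$ is polynomial of degree at most two in $y$ and Condition~\ref{cond} holds. Moreover, \textbf{C2} holds over every window on which the system is distinguishable. In (a), this includes $[t_c,t]$ for every $t>t_c$.
\end{proposition}

The proof is given in Appendix~\ref{app:A}.

\subsection{Remarks}

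\noindent\textbf{R1} A smooth system satisfying the hypotheses of \citet[Proposition~3]{YFO} satisfies those of (a). It suffices to take for $K$ the initial states whose solutions stay in the closure of their set $\mathcal X$. Their assumptions of backward distinguishability and backward completeness are not needed. The real dimension drops from $2p(n+1)$ to $n+1$, and identifiability holds over the same windows without any constraint on $\vartheta$.

\smallskip\noindent\textbf{R2} If the system is differentially observable at all instants, take $t_i=(i-1)\varepsilon$ in (b). One PEBO, started at any time, then has a strongly convex cost on every subsequent window of length at least $2\varepsilon$. This covers both moving and expanding horizons.

\smallskip\noindent\textbf{R3} The design does not depend on the trajectory. Unlike the generic construction of \citet{YFO}, it is tailored to the instants $t_c$ or $t_i$. It also uses $f$ ahead of the current time, so an input entering $f$ must be known in advance. In (a), $\beta$ vanishes outside a bounded time interval and $\zeta$ is bounded. We make no such claim in (b).

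\subsection{Global Convexity Under Distinguishability}

We now drop differential observability. Taking $\ell=1$ below gives a characterization on an arbitrary window, with $n_z=3n+2$. If the system is distinguishable on all windows of length $t_\star$, then $n_z=n+2$ suffices for any given window of length at least $(n+1)t_\star$.

\begin{proposition}\label{prop:window}
Let Assumption~\ref{ass} hold, and fix a window $\I$. In (a) and (b), suppose that $\I$ contains $\ell\ge1$ windows with disjoint interiors on each of which the system is distinguishable, and let $n_z=n+2\lceil(n+1)/\ell\rceil$.
\begin{itemize}
\item[(a)] For every $\varepsilon>0$, there is a PEBO of the form \eqref{eq:graph} and dimension $n_z$ that satisfies Condition~\ref{cond} and \textbf{C2}, and for which all stationary points of $J_\I(a,\cdot)$, $a\in K$, satisfy $|e|\le\varepsilon$.
\item[(b)] If the system is also infinitesimally distinguishable on $\I$, there is a PEBO of dimension $n_z$ that satisfies Condition~\ref{cond} and \textbf{C3}, with some modulus.
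\item[(c)] Conversely, if any PEBO satisfies \textbf{C2} over $\I$, the system is distinguishable on $\I$. If it satisfies \textbf{C3} and $K$ is the closure of its interior, the system is also infinitesimally distinguishable on $\I$.
\end{itemize}
\end{proposition}

\begin{proof}
We prove (a) and (b) together, adding rows in four steps.

1) Let $\omega\ge0$ be a smooth function on $\R^n$ with zero set $K$, and take the row $q_0=\chi\,\omega(z_1)+1-\chi$. By \eqref{eq:chi}, for $|e|\le R+1$ the output error and $q_0$ contribute
\[
J^0(a,e_1)=\int_\I|Y(a+e_1,t)-Y(a,t)|^2dt+|\I|\,\omega(a+e_1)^2 ,
\]
which does not depend on $b$. In case (a), choose $M>0$ with $\nabla^2J^0\succ-MI$ for $a\in K$ and $|e_1|\le R$. Then put $\mu=-M$ and $r=\min\{R/3,\ \varepsilon/(3M+3)\}$. In case (b),
\[
\nabla^2J^0(a,0)=2\int_\I\partial_aY^\top\partial_aY\,dt\succ0\quad\text{on }K,
\]
and we choose small $\mu\in(0,1)$ and $r\in(0,R/3]$. In both cases, $\nabla^2J^0\succ\mu I$ for $a\in K$ and $|e_1|\le2r$. Take $b$ from Proposition~\ref{prop:code} with this $r$.

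2) Let $a_0\in K$, and let $j$ be as in \eqref{eq:fibre} for $a_0$. The compact set $W_j(\{a\in K:|a-a_0|\ge r\})$ does not contain $W_j(a_0)$. Take a bump $\xi$ in $\R^m$ that vanishes on this set and is positive at $W_j(a_0)$. With $\varrho_j$ a bump in $S_j$ and $\sigma$ the ramp of Appendix~\ref{app:B}, the function
\[
\varrho_j(t)\,\chi(z,t)\,\xi(z_2)\,\sigma(|z_1-a_0|-r)
\]
is a row. Finitely many of the open sets $\{\xi\circ W_j>0\}$ cover $K$. Add the corresponding rows, multiplied by a common gain.

Consider the compact set where $a\in K$, $e_2=0$ and $|e_1|\le R$. There the contributions of these rows have positive semidefinite Hessians in $e_1$, by Lemma~\ref{lem:ramp}. If $|e_1|\ge2r$, one of these Hessians is positive definite, because $\xi(W_j(a))>0$ implies $|a+e_1-a_0|>r$. For a large gain, the $e_1$-block of the total Hessian is therefore $\succ\mu I$ on this set, and $\succ I$ on its part where $|e_1|\ge2r$.

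3) Since $W_0=0$, the components of $\varrho_0(t)z_2$ are rows for every bump $\varrho_0$ in $S_0$. They contribute an arbitrarily large multiple of $|e_2|^2$. By the Schur complement and compactness, we can thus make the two strict inequalities of step 2 hold for the full Hessian. By continuity, they persist for $|e_2|\le r'$, for some $r'\in(0,r]$.

4) The Hessian obtained so far is bounded on $K\times\R^{n_z}$. Let $E=\{|e|\ge R\}\cup\{|e_2|\ge r'\}$. Since $Z_0(K)=K\times\{0\}$, we have $Z_0(a)+e\notin\conv Z_0(K)$ on $K\times E$. Lemma~\ref{lem:ball} gives a last row that makes the Hessian $\succeq I$ on $K\times E$ and decreases it nowhere. Condition~\ref{cond} holds for all the rows, and
\[
\nabla^2J_\I\succeq\mu I\ \text{ everywhere},\qquad \nabla^2J_\I\succeq I\ \text{ for }|e|\ge3r .
\]
This proves (b). In case (a), integration along the segment from $0$ to $e$ gives
\[
e^\top\nabla J_\I(a,e)\ge|e|\big(|e|-3r(M+1)\big),\qquad|e|\ge3r,
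\]
so stationary points satisfy $|e|\le\varepsilon$. If $J_\I(a,e)=0$, the rows of step 3 give $e_2=0$, and $q_0$ gives $\chi=1$ and $a+e_1\in K$. Then $Y(a+e_1,\cdot)=Y(a,\cdot)$ on $\I$, so $e_1=0$.

For (c), note that $\partial_tZ(a,t)=\beta(Y(a,t),t)$ on $K$ for any PEBO. If two distinct points $a,a'\in K$ have the same output on $\I$, then $e=Z(a',t)-Z(a,t)$ is constant on $\I$. By \eqref{eq:inv}, $e\ne0$ and $J_\I(a,e)=0$, so \textbf{C2} fails.

If $K$ is the closure of its interior, identities between smooth functions on $K$ may be differentiated in $a$. Suppose that $\partial_aY(a,\cdot)v=0$ on $\I$ with $v\neq0$. Then $u=\partial_aZ(a,t)v$ is constant on $\I$. Differentiating \eqref{eq:inv} shows that $u\ne0$ and that the Jacobian of $(h\circ\phil,q)$ at $Z(a,t)$ annihilates $u$. Hence $u^\top\nabla^2J_\I(a,0)u=0$, and \textbf{C3} fails.
\end{proof}

\section{Discussion}\label{sec:5}

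In \textbf{D1}--\textbf{D3}, fix a window $\I$ and a PEBO satisfying Condition~\ref{cond} and \textbf{C3} with modulus $\mu$. Consider any product of two components of $(y-h\circ\phil,q)$, as a function of $(z,y,t)$. By Condition~\ref{cond}, its Hessian in $z$ is bounded and has bounded first derivatives, for $z\in\R^{n_z}$, $t\in\I$ and $y$ in a bounded set.

\smallskip\noindent\textbf{D1} \emph{Gradient methods.} It follows that $\mu I\preceq\nabla^2J_\I\preceq LI$ for some $L$. The iteration $\vartheta\mapsto\vartheta-L^{-1}\nabla J_\I$ is thus a contraction with ratio $1-\mu/L$. It converges to $\theta$ from every initial guess, at a rate that is uniform over the trajectories.

\smallskip\noindent\textbf{D2} \emph{Noise.} Suppose that the output used in both $\zeta$ and $J_\I$ carries a measurable error bounded by $\bar w\le1$ on $\I$. Define $\theta=Z-\zeta$ at the left endpoint of $\I$. Then $\zeta+\theta-Z=O(\bar w)$ on $\I$. Hence the Hessian of the cost changes by $O(\bar w)$, uniformly in $\vartheta$, and its gradient at $\theta$ is $O(\bar w)$. For small $\bar w$, the cost remains globally strongly convex with modulus $\mu/2$. Its minimizer satisfies $\hat\theta-\theta=O(\bar w)$, and so $\hat x-x=O(\bar w)$ on $\I$.

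\smallskip\noindent\textbf{D3} \emph{Absorbing $q$.} Take a unit vector $u\in\R^p$, number the rows from $1$ to $n_q$, and set
\[
\psi(z,t)=h\circ\phil(z,t)+\sqrt2\,u\sum_{i=1}^{n_q}q_i(z,t)\cos(i\lambda t).
\]
This map agrees with $h\circ\phil$ on $Z(K,t)$, so $y=\psi(\zeta+\theta,t)$. The square $|y-\psi|^2$ equals the integrand of \eqref{eq:J} plus finitely many terms $P_l\cos(l\lambda t)$, $l\ge1$, where $P_l$ is a linear combination of the products above. One integration by parts in $t$ shows that these terms change the Hessian by $O(1/\lambda)$, uniformly in $(a,e)$. For large $\lambda$, the plain output error $\int_\I|y-\psi(\zeta+\vartheta,t)|^2dt$ is therefore strongly convex with modulus $\mu/2$. If $h$ is linear and nonzero, take $u$ in its range. Then $\psi$ is $h$ composed with another smooth left inverse of $\phi$.

\smallskip\noindent\textbf{D4} \emph{The output-driven integrator is essential.} With $\beta=0$, no dimension depending only on $n$ gives convexity, even for $n=1$. Given $N\ge1$, take $f=0$ and $K=[0,1]$. Let $h$ embed $K$ in $\R^{N+1}$, passing through the $N+2$ vertices $v_i$ and the facet centers of a regular simplex. Let $\rho$ be the circumradius of a facet.

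If $\beta=0$, then $Z$ does not depend on $t$, and the cost for the output $v_i$ is a function of $z=Z+e$. Suppose that $n_z\le N$ and that the sublevel sets of these $N+2$ costs at height $\rho^2|\I|$ are convex. Any $N+1$ of them contain the value of $Z$ corresponding to a facet center. By Helly's theorem, they all have a common point. This is impossible: for every $v\in\R^{N+1}$, the mean of $|v_i-v|^2$ is at least the squared circumradius of the simplex, which exceeds $\rho^2$.

\section{Example}\label{sec:6}

We show that Proposition~\ref{prop:main} fails in dimension $n$, whatever the choice of $\beta$. For $\delta>0$, put
\[
c(t)=1+\delta\exp(-t),\qquad U_i(t)=\delta^2\exp(-7^it),\quad i=1,\dots,n,
\]
and consider the single-output system
\begin{equation}\label{eq:ex}
\dot x=\frac{\dot c}{c}\,x+c\,\dot U,\qquad y=h(x)=s^3-3s,\quad s:=|x|^2-3,\qquad K=\{|x|\le3\}.
\end{equation}

\begin{proposition}\label{prop:lower}
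For every $n\ge1$ and all sufficiently small $\delta>0$, the system \eqref{eq:ex} satisfies Assumption~\ref{ass} and is differentially observable at every instant. Yet for every PEBO with $n_z\le n$ and every window $\I$, there is $a\in K$ such that $J_\I(a,\cdot)$ has a nonconvex sublevel set. This remains true if $h\circ\phil$ is replaced in \eqref{eq:J} by any continuous $\psi$ that agrees with it on the sets $Z(K,t)$.
\end{proposition}

\begin{proof}
1) \emph{Observability.}
The solutions are $x=c(\alpha+U)$ with $\alpha\in\R^n$, so Assumption~\ref{ass} holds. The expressions
\[
h(c(\alpha+U))-h(c(\alpha'+U))\qquad\text{and}\qquad c\,\nabla h(c(\alpha+U))^\top v
\]
are polynomials in $(c-1,U_1,\dots,U_n)$ of degree at most six in each variable. As functions of $t$, distinct monomials are nonzero multiples of distinct exponentials $\exp(-lt)$, with integers $0\le l<7^{n+1}$. Suppose that either expression has vanishing time derivatives of orders $0,\dots,7^{n+1}-1$ at one instant. By the Vandermonde determinant, the polynomial is then zero. Setting $c=1$ shows that $h$ has the period $\alpha-\alpha'$, or is constant along $v$, respectively. Since $h(x)\to\infty$ as $|x|\to\infty$, we get $\alpha=\alpha'$, respectively $v=0$.

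2) \emph{Two trajectories and two shells.}
The output has the local maximum $2$ on the sphere $\Sigma_+=\{s=-1\}$ and the local minimum $-2$ on $\Sigma_-=\{s=1\}$. It also takes the values $\pm2$ at $s=\pm2$. Fix a small $\eta>0$ such that
\begin{equation}\label{eq:eta}
4(1+4^n)\eta^2<\tfrac12(4-4\eta)^2 .
\end{equation}
Let $A_\pm$ be the thin closed shell around $\Sigma_\pm$ on which $\pm h\ge2-2\eta$. Let $x_\pm(\cdot)$ start at a point with $s$ near $\pm2$ and $h=\pm(2-\eta)$, and let $y_\pm$ be its output.

Solutions meeting $\{|x|\le4\}$ move by $O(\delta)$ over $[0,\infty)$, and on this ball
\[
\nabla h^\top f=-6\delta\exp(-t)\big[(s^2-1)(s+3)+O(\delta)\big].
\]
The product $(s^2-1)(s+3)$ vanishes at $s=\pm1$ and is at least $3$ at $s=\pm2$. Taking first $\eta$ and then $\delta$ small, we have $\mathcal X_t\supset\mathcal D:=\{|x|^2<8\}$ for all $t$, and
\begin{equation}\label{eq:cross}
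2-2\eta<\pm y_\pm(t)<2,\qquad \nabla h(x)^\top f(x,t)>\dot y_\pm(t)\quad\text{for }x\in A_\pm .
\end{equation}
Call the open ball enclosed by a shell its \emph{hole}. Then $x_-(t)$ stays in the hole of $A_+$, and $A_+$ lies in the hole of $A_-$.

3) \emph{Parameters with small cost.}
By \eqref{eq:inv}, a PEBO with $n_z\le n$ has $n_z=n$, and $\phi(\cdot,t)$ is a diffeomorphism of $\mathcal D$ onto its image. Let $z_\pm(t)=\phi(x_\pm(t),t)$, and let $J_\pm(e)$ be the costs of the two trajectories. Denote the left endpoint of $\I$ by $t_+$ and the right one by $t_-$. For $\xi\in\Sigma_\pm$, put $e_\pm(\xi)=\phi(\xi,t_\pm)-z_\pm(t_\pm)$ and solve
\[
\dot{\hat x}=f(\hat x,t)+\partial_x\phi(\hat x,t)^{-1}\big[\beta(y_\pm,t)-\beta(h(\hat x),t)\big],\qquad\hat x(t_\pm)=\xi .
\]
By \eqref{eq:pde}, $\phi(\hat x(t),t)=z_\pm(t)+e_\pm(\xi)$ as long as $\hat x$ stays in $\mathcal D$.

Let $d=h(\hat x)-y_\pm$, so that $\pm d(t_\pm)>0$. At a zero of $d$ with $\hat x\in A_\pm$, the bracket vanishes and \eqref{eq:cross} gives $\dot d>0$. Thus $d$ cannot reach zero from above in forward time, nor from below in backward time. While $\pm d\ge0$, we have $\pm h(\hat x)>2-2\eta$, so $\hat x$ cannot reach the boundary of $A_\pm$. Consequently $\hat x$ exists on $\I$, with $|d|\le2\eta$, and
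\begin{equation}\label{eq:trap}
z_\pm(t)+e_\pm(\xi)\in\phi(A_\pm,t)\quad\forall t\in\I,\qquad J_\pm(e_\pm(\xi))\le4\eta^2|\I| .
\end{equation}
Suppose, for a contradiction, that all sublevel sets of $J_+$ and $J_-$ are convex. Then $J_\pm\le4\eta^2|\I|$ on the compact set $C_\pm:=\conv e_\pm(\Sigma_\pm)$.

4) \emph{Nesting.}
Let $x$ lie in the hole of $A_\pm$. By \eqref{eq:trap}, the map
\[
\Sigma_\pm\ni\xi\mapsto z_\pm(t)+e_\pm(\xi)-\phi(x,t)
\]
does not vanish for any $t\in\I$, so its degree about the origin is independent of $t$. At $t_\pm$ it equals $\phi(\xi,t_\pm)-\phi(x,t_\pm)$, whose degree is nonzero. (For $n=1$, this says that its two values have opposite signs.) Its values therefore never lie strictly on one side of a hyperplane through the origin. Hence $\phi(x,t)\in z_\pm(t)+C_\pm$. Applying this to $x_-(t)$ and to the points of $A_+$, and using \eqref{eq:trap}, we obtain
\[
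z_-(t)\in Q(t):=z_+(t)+C_+\subset z_-(t)+C_- .
\]
It follows that $Q(t)-z_-(t)\subset G:=(C_+-C_+)\cap C_-$, a set independent of $t$. Also $\vol C_+>0$, since $Q(t)$ contains the image of a hole.

5) \emph{Comparison of volumes.}
Every convex body $C\subset\R^n$ satisfies $\vol(C-C)\le\binom{2n}{n}\vol C$ \citep{RS}. Hence $\vol G\le4^n\vol C_+$. Write $\psi$ for $h\circ\phil$ or its replacement. Since $y_+-y_-\ge4-4\eta$, Fubini's theorem gives
\begin{align*}
\tfrac12(4-4\eta)^2|\I|\vol C_+
&\le\int_\I\int_{Q(t)}\big(|y_+-\psi(z,t)|^2+|y_--\psi(z,t)|^2\big)\,dz\,dt\\
&\le\int_{C_+}J_+\,de+\int_GJ_-\,de
\le4(1+4^n)\eta^2|\I|\vol C_+ .
\end{align*}
This contradicts \eqref{eq:eta}.
\end{proof}

\section{Conclusion}\label{sec:7}

For smooth systems under Assumption~\ref{ass}, the identification step of a PEBO can be made an unconstrained strongly convex problem on any given window where the system is distinguishable and infinitesimally distinguishable. Under differential observability, one coordinate beyond the state dimension is sufficient, and is sometimes necessary. Two questions remain open.
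\begin{itemize}
\item[\bf P1] The construction uses the flow and several compactness arguments. We have no bound on the gains, on the condition number $L/\mu$, or on the admissible noise level. It would be useful to know how these trade off against $n_z$.
\item[\bf P2] We do not know the optimal dimension in Proposition~\ref{prop:window}(b). For $\ell=1$, its worst-case value lies between $n+1$ and $3n+2$. For $\ell\ge n+1$, it is $n+1$ or $n+2$.
\end{itemize}

\appendix

\section{Proof of Proposition~\ref{prop:main}}\label{app:A}

\begin{proof}
Call $\mathcal B_i=[t_i,t_i+\varepsilon]$ a \emph{block}. In case (a) there is one block, with $t_1=t_c$. Apply Proposition~\ref{prop:sep} to the blocks in chronological order, and set $b=0$ elsewhere. This fixes the maps \eqref{eq:graph}, with $m=1$. Put $g(z,t)=z_2-W(z_1,t)$. We use three rows $q_0,q_1,q_2$.

(i) \emph{Identifiability.}
Let $\omega\ge0$ be a smooth function on $\R^n$ with zero set $K$, and define
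\[
q_0=\chi\,\big(\omega(z_1)+g^2\big)+1-\chi .
\]
The zero set of $q_0(\cdot,t)$ is exactly $Z(K,t)$. If $J_\I(a,e)=0$, then $a'=a+e_1$ lies in $K$, and $Z(a,t)+e=Z(a',t)$ on $\I$. The output term gives $Y(a',\cdot)=Y(a,\cdot)$ on $\I$. Under distinguishability, $a'=a$ and hence $e=0$. Finally, two outputs that agree on $[t_c,t]$ have the same derivatives at $t_c$. So differential observability at $t_c$ implies distinguishability on $[t_c,t]$ for every $t>t_c$.

(ii) \emph{The curvature to be compensated.}
Let $T_1=T$ in case (a), and $T_i=t_{i+1}+\varepsilon$ in case (b). The function $|Y(a,t)-h\circ\phil|^2+q_0^2$ is constant in $z$ outside the support of $\chi$. Hence there is $A_i\ge0$ such that its integral over any window in $[0,T_i]$, evaluated at $z=Z(a,t)+e$, has Hessian $\succeq-A_iI$ on $K\times\R^{n+1}$. Set $M_i=A_i+\mu+2$.

The rows $q_1,q_2$ will vanish outside the blocks and near their endpoints. We construct them on $\mathcal B_i$ so that, on $K\times\R^{n+1}$, the Hessian of their joint contribution is
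\begin{equation}\label{eq:block}
\succeq M_iI\ \text{ over }\mathcal B_i,\qquad \succeq-I\ \text{ over every subinterval of }\mathcal B_i .
\end{equation}

(iii) \emph{Curvature near the true parameter.}
We use the convex function $H(s)=\sqrt{1+s^2}-1$, familiar from edge-preserving regularization \citep{CBAB}. It satisfies $0\le H(s)\le|s|$, $|H'|\le1$, $H'(0)=0$ and $H''(0)=1$. Let $\varrho$ be a bump in the interior of $\mathcal B_i$ that equals one on the rest intervals $S_j$ of this block. For $L,\delta>0$, define the row
\[
q_1=\frac{\sqrt L\,\varrho(t)\,\chi\,g}{\big(1+\sqrt{1+g^2/\delta^2}\big)^{1/2}},
\qquad\text{so that}\qquad q_1^2=L\varrho^2\chi^2\delta^2H(g/\delta).
\]
On the support of $\chi$, the function $g$ and its derivatives are bounded for $t\in\mathcal B_i$. Since $\delta^2H(g/\delta)\le\delta|g|$ and $|\delta H'|\le\delta$, we have
\begin{equation}\label{eq:hub}
\nabla_z^2(q_1^2)=L\varrho^2\big[\chi^2H''(g/\delta)\,\nabla g\,\nabla g^\top+O(\delta)\big]
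\end{equation}
uniformly in $z\in\R^{n+1}$ and $t\in\mathcal B_i$. The error term vanishes where $g=0$. At $e=0$, the Hessian of the contribution of $q_1$ over $\mathcal B_i$, evaluated on a vector $v=(v_1,v_2)$, is therefore at least
\[
L\sum_j|S_j|\,\big(v_2-\nabla W_j(a)^\top v_1\big)^2\ge cL|v|^2 .
\]
Here $c>0$ is independent of $a$, $L$ and $\delta$, by the second part of \eqref{eq:sep} and compactness.

First choose $L$ with $cL\ge M_i+1$. Next choose $\delta$ so small that, by \eqref{eq:hub}, the contribution of $q_1$ over any subinterval of $\mathcal B_i$ has Hessian $\succeq-I$ everywhere. Finally, by continuity, choose $r>0$ such that its contribution over $\mathcal B_i$ has Hessian $\succeq M_iI$ for $a\in K$ and $|e|\le r$.

(iv) \emph{Curvature elsewhere.}
By the first part of \eqref{eq:sep}, Lemma~\ref{lem:ball} applies with $E=\{|e|\ge r\}$ and $M=M_i+1$. Take the resulting row as $q_2$ on $\mathcal B_i$. Since $q_2^2$ is convex in $z$ at every instant, \eqref{eq:block} follows.

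(v) \emph{Summation.}
Let $\I$ be a window as in the statement, and let $\mathcal B_i$ be the last block that it contains. Then $\I\subset[0,T_i]$. By \eqref{eq:block}, the rows $q_1,q_2$ on the other blocks contained in $\I$ add positive semidefinite terms. At most two further blocks overlap $\I$ in an interval. Therefore
\[
\nabla^2J_\I\succeq(M_i-A_i-2)I=\mu I .
\]
Condition~\ref{cond} holds because $q_0$ and $q_1$ are constant outside the support of $\chi$, and $q_2$ comes from Lemma~\ref{lem:ball}.
\end{proof}

\section{Auxiliary lemmata}\label{app:B}

Fix a \emph{ramp} $\sigma:\R\to\R$, that is, a smooth convex function that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and has slope one for large arguments. Note that $\sigma'>0$ on $(0,\infty)$.

\begin{lemma}\label{lem:ramp}
Let $B$ be a closed ball with center $z_B$ and radius $\rho>0$, and let $\sigma_B(z)=\sigma(|z-z_B|-\rho)$. The Hessian of $\sigma_B^2$ vanishes on $B$, is positive definite outside $B$, and tends to $2I$ as $|z|\to\infty$.
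\end{lemma}

\begin{proof}
Outside $B$, its radial eigenvalue is $2\sigma'^2+2\sigma\sigma''$, and its tangential eigenvalues are $2\sigma\sigma'/|z-z_B|$. On $B$, all derivatives of $\sigma_B$ vanish.
\end{proof}

\begin{lemma}\label{lem:ball}
Consider a finite nonempty family of rest intervals $S_j$ and a closed set $E\subset\R^{n_z}$. Suppose that for each $(a,e)\in K\times E$ there is $j$ with $Z_j(a)+e\notin\conv Z_j(K)$. Then, for every $M>0$, there is a row $q_*$ supported in time in $\bigcup_jS_j$ such that $q_*^2$ is convex in $z$, the growth bounds of Condition~\ref{cond} hold, and
\[
\nabla_e^2\int q_*(Z(a,t)+e,t)^2\,dt\succeq MI\qquad\text{on }K\times E .
\]
\end{lemma}

\begin{proof}
Consider pairs $(j,B)$, where $B$ is a closed ball of positive radius containing $Z_j(K)$. By Lemma~\ref{lem:ramp}, any one such pair gives $\nabla^2(\sigma_B^2)(Z_j(a)+e)\succeq I$ for all $a\in K$ and $|e|\ge R'$, for some $R'$.

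A point outside a compact convex set lies outside some ball containing that set. Hence the open sets $\{(a,e):Z_j(a)+e\notin B\}$ cover the compact set $K\times(E\cap\{|e|\le R'\})$. Take a finite subcover and add the first pair, obtaining pairs $(j_l,B_l)$. By Lemma~\ref{lem:ramp} and compactness,
\[
\sum_l\nabla^2(\sigma_{B_l}^2)\big(Z_{j_l}(a)+e\big)\succeq cI\qquad\text{on }K\times E
\]
for some $c>0$. Choose bumps $\varrho_l$ in $S_{j_l}$ with disjoint supports and $\int\varrho_l^2=1$. Then $q_*(z,t)=\sqrt{M/c}\,\sum_l\varrho_l(t)\sigma_{B_l}(z)$ has all the stated properties.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ahmad et al.(2026)]{ABH}
M.~J. Ahmad, A.~Biswas and K.~Hoffman. A data-assimilation-augmented optimization framework for parameter estimation in dynamical systems. arXiv:2606.29291, 2026.

\bibitem[Andrieu(2014)]{And}
V.~Andrieu. Convergence speed of nonlinear Luenberger observers. \emph{SIAM J. Control Optim.}, 52, 2014.

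\bibitem[Andrieu and Praly(2006)]{AP}
V.~Andrieu and L.~Praly. On the existence of a Kazantzis--Kravaris/Luenberger observer. \emph{SIAM J. Control Optim.}, 45, 2006.

\bibitem[Bernard and Andrieu(2019)]{BA}
P.~Bernard and V.~Andrieu. Luenberger observers for nonautonomous nonlinear systems. \emph{IEEE Trans. Autom. Control}, 64, 2019.

\bibitem[Bernard et al.(2022)]{BAA}
P.~Bernard, V.~Andrieu and D.~Astolfi. Observer design for continuous-time dynamical systems. \emph{Annu. Rev. Control}, 53, 2022.

\bibitem[Brivadis et al.(2023)]{BABS}
L.~Brivadis, V.~Andrieu, P.~Bernard and U.~Serres. Further remarks on KKL observers. \emph{Syst. Control Lett.}, 172, 2023.

\bibitem[Charbonnier et al.(1997)]{CBAB}
P.~Charbonnier, L.~Blanc-F\'eraud, G.~Aubert and M.~Barlaud. Deterministic edge-preserving regularization in computed imaging. \emph{IEEE Trans. Image Process.}, 6, 1997.

\bibitem[Flayac and Shames(2021)]{FS}
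E.~Flayac and I.~Shames. Non-uniform observability for moving horizon estimation and stability with respect to additive perturbation. arXiv:2104.12328, 2021.

\bibitem[Kolmogorov(1957)]{Kol}
A.~N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. \emph{Dokl. Akad. Nauk SSSR}, 114, 1957.

\bibitem[Ortega et al.(2015)]{O15}
R.~Ortega, A.~Bobtsov, A.~Pyrkin and S.~Aranovskiy. A parameter estimation approach to state observation of nonlinear systems. \emph{Syst. Control Lett.}, 85, 2015.

\bibitem[Ortega et al.(2021)]{O21}
R.~Ortega, A.~Bobtsov, N.~Nikolaev, J.~Schiffer and D.~Dochain. Generalized parameter estimation-based observers: Application to power systems and chemical--biological reactors. \emph{Automatica}, 129, 2021.

\bibitem[Ostrand(1965)]{Ost}
P.~A. Ostrand. Dimension of metric spaces and Hilbert's problem 13. \emph{Bull. Amer. Math. Soc.}, 71, 1965.

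\bibitem[Quinn et al.(2009)]{QBC}
J.~C. Quinn, P.~H. Bryant, D.~R. Creveling, S.~R. Klein and H.~D.~I. Abarbanel. Parameter and state estimation of experimental chaotic systems using synchronization. \emph{Phys. Rev. E}, 80, 2009.

\bibitem[Ribeiro et al.(2020)]{RTU}
A.~H. Ribeiro, K.~Tiels, J.~Umenberger, T.~B. Sch\"on and L.~A. Aguirre. On the smoothness of nonlinear system identification. \emph{Automatica}, 121, 2020.

\bibitem[Rogers and Shephard(1957)]{RS}
C.~A. Rogers and G.~C. Shephard. The difference body of a convex body. \emph{Arch. Math.}, 8, 1957.

\bibitem[Yi et al.(2026a)]{YFO}
B.~Yi, L.~Fang and R.~Ortega. On the solvability of parameter estimation-based observers for nonlinear systems. arXiv:2603.09076, 2026.

\bibitem[Yi et al.(2026b)]{YOZ}
B.~Yi, R.~Ortega, O.~Zarina, A.~Bobtsov and A.~Pyrkin. Two new algebraic observers for non-uniformly observable state-affine systems. arXiv:2612.43248, 2026.

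\end{thebibliography}

\end{document}
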